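# Optimal Linearization of Charge Increment Domains for Electric Vehicle Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear models of battery charging with dynamic recharge rates rest on a theorem of Löbel, Borndörfer and Weider: if the maximum charge rate is concave in the state of charge, then the increments attainable in one time step form a convex domain. Their spline with $m$ segments approximates this domain with error $O(m^{-2})$. We strengthen both results. For every continuous non-increasing power profile, the domain is at least as close to convex as the profile is to concave, as measured by a scaling factor, with equality in the limit of short steps. For concave profiles, we determine the worst-case relative error of the best inner approximation by $m$ linear inequalities when auxiliary continuous variables are allowed. If one step at peak rate supplies a fraction $\vartheta\le1$ of the battery capacity, this error is $\Theta\big(N^{-2}(1+\vartheta N)^{-1}\big)$, where $N=m^2\log m$. For a fixed step, the order of convergence thus rises from two to six, which is optimal. The bounds are asymptotic in $m$, with large absolute constants.

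**2012 ACM Subject Classification** Mathematics of computing → Linear programming; Applied computing → Transportation

**Keywords and phrases** Electric Vehicle Scheduling, Non-linear Charging, Dynamic Recharge Rate, Extended Formulation, Metric Entropy

## 1 Introduction and Problem Overview

A schedule for an electric fleet has to specify how much energy each vehicle receives in each time step, since grid capacity and electricity prices vary over the day. The amount that a battery can accept depends non-linearly on its *state of charge* (*soc*). Mixed-integer programs for the *Electric Vehicle Scheduling Problem (EVSP)* replace this dependence by linear constraints, which are repeated for every charger and time step. These constraints should be few, should exclude little, and should never promise charge that the battery cannot take.

A common model interpolates the charge curve [11]. Löbel, Borndörfer and Weider [8] instead linearize the domain $\Phi$ of all pairs of a *soc* and an increment attainable from it in a step of length $\theta$. They prove that $\Phi$ is convex if the charging power profile $f$ is concave [8, Theorem 11], and that a spline of mesh width $h$ has error at most $\theta h^2\|f''_{CV}\|/8$, where $f_{CV}$ is the constant voltage part of $f$ [8, Proposition 12]. Their later paper [9] studies error propagation along vehicle courses and notes that a non-convex domain costs either validity or accuracy. The maximum increment per step was derived earlier by Schaden et al. [12], who handle non-concave profiles by convex hulls and by branch-and-cut.

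Auxiliary variables can shorten the description of a polygon. Regular $n$-gons need only $O(\log n)$ inequalities [3], whereas generic ones need $\Omega(\sqrt n)$ [6]. Shitov [13] proves $O(n^{2/3})$ for all polygons. The bound $O(\sqrt n)$ is proved in [7] for cyclic polygons, and in [5] for all polygons in a model that uses two linear programs instead of one. Applied to a spline, Shitov's bound gives an error of order $m^{-3}$ with $m$ inequalities, and a square root bound would give $m^{-4}$.

In this paper we measure a linearization $P$ by the largest $\lambda$ with $\lambda\Phi\subseteq P\subseteq\Phi$. Write $N=m^2\log m$. For continuous non-increasing profiles and large $m$ we show the following.

- There is a factor $\kappa(f)\le1$, equal to one exactly for concave $f$, that convex sets $P$ attain for every $\theta$. No larger factor works for all $\theta$ (Theorem 8).
- With $m$ inequalities, one attains the best convex factor up to a relative loss of $O(N^{-2})$. If $f$ is concave and $\vartheta=\theta f(0)\le1$, the loss is $O(N^{-2}(1+\vartheta N)^{-1})$. No derivative of $f$ enters these bounds (Theorem 14).
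- For every $\vartheta\le1$ and $m$, the latter bound is attained, up to a constant factor, by some concave profile with $\|f''_{CV}\|\le9$ (Theorem 16).

## 2 Recharging with a General Power Profile

▶ **Definition 1.** A *profile* is a continuous non-increasing function $f:[0,1]\to[0,\infty)$ that is positive on $[0,1)$ and satisfies $f(1)=0$.

The value $f(y)$ is the maximum charge rate at *soc* $y$. This includes the constant current - constant voltage profiles of [8]. The maximum power charge curve $\zeta$ solves $\zeta'=f(\zeta)$ with $\zeta(0)=0$, and it need not reach $1$ in finite time. The largest increment in a step of length $\theta>0$ is $\Delta\zeta(y)=\zeta(\zeta^{-1}(y)+\theta)-y$, with $\Delta\zeta(1)=0$.

▶ **Definition 2.** The *charge increment domain* is the region below $\Delta\zeta$, that is,
$$\Phi=\Phi_\theta(f)=\Big\{(y,\varphi)\in[0,1]^2 \;\Big|\; y+\varphi\le1,\ \int_y^{y+\varphi}\frac{du}{f(u)}\le\theta\Big\}.\tag{1}$$

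▶ **Observation 3.** $\Phi$ is compact and down-closed in the non-negative quadrant. It contains $(y,\varphi)$ if and only if some absolutely continuous $\xi:[0,\theta]\to[0,1]$ with $0\le\xi'\le f(\xi)$ runs from $y$ to $y+\varphi$.

If $f$ is concave, convex combinations of such curves again satisfy $0\le\xi'\le f(\xi)$. Hence $\Phi$ is convex, which recovers [8, Theorem 11].

▶ **Definition 4.** A set has *size* at most $m$ if it is an affine image of a polyhedron given by at most $m$ inequalities and any number of equations. We let $\lambda_m(\Phi)$ be the supremum of all $\lambda\in[0,1]$ such that $\lambda\Phi\subseteq P\subseteq\Phi$ for some $P$ of size at most $m$. The *loss* is $1-\lambda_m(\Phi)$.

Equations and redundant directions can be eliminated, so such a description also needs only $O(m)$ variables. The loss has a direct meaning for scheduling.

▶ **Observation 5.** Let $\lambda\Phi\subseteq P\subseteq\Phi$. Every charge schedule feasible under $P$ is feasible under $\Phi$. Conversely, take a schedule feasible under $\Phi$ and multiply its charge states and increments by $\lambda$. The result is feasible under $P$ once initial charge states, consumptions and required reserves are multiplied by $\lambda$, and it draws no more energy in any step.

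In this sense the loss does not accumulate over time steps or recharge events.

▶ **Definition 6.** For a compact down-closed set $S$, let $\kappa(S)=\max\{\lambda\in[0,1]\mid\lambda\operatorname{conv}S\subseteq S\}$. For a profile, let $\kappa(f)=\kappa(\operatorname{hyp}f)$, where $\operatorname{hyp}f=\{(y,r)\mid 0\le y\le1,\ 0\le r\le f(y)\}$.

If $P$ is convex and $\lambda\Phi\subseteq P\subseteq\Phi$, then $\lambda\operatorname{conv}\Phi\subseteq\Phi$. So $\kappa(\Phi)$ is the best factor that any convex model achieves.

▶ **Lemma 7.** *Let $f_1,f_2$ be profiles and $0<\lambda\le1$. If $\lambda\operatorname{hyp}f_1\subseteq\operatorname{hyp}f_2$, then $\lambda\Phi_\theta(f_1)\subseteq\Phi_\theta(f_2)$.*

**Proof.** The assumption says that $f_2(\lambda u)\ge\lambda f_1(u)$. Therefore
$$\int_{\lambda y}^{\lambda(y+\varphi)}\frac{du}{f_2(u)}=\int_y^{y+\varphi}\frac{\lambda\,du}{f_2(\lambda u)}\le\int_y^{y+\varphi}\frac{du}{f_1(u)}.\qquad◀$$

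▶ **Theorem 8.** *Every profile satisfies $\kappa(\Phi_\theta(f))\ge\kappa(f)$ for all $\theta>0$, and $\kappa(\Phi_\theta(f))\to\kappa(f)$ as $\theta\to0$. In particular, $\Phi_\theta(f)$ is convex for all $\theta$ if and only if $f$ is concave.*

**Proof.** The least concave majorant $\hat f$ of $f$ is a profile with $\operatorname{hyp}\hat f=\operatorname{conv}\operatorname{hyp}f$. Lemma 7 gives $\kappa(f)\Phi_\theta(\hat f)\subseteq\Phi_\theta(f)\subseteq\Phi_\theta(\hat f)$. As $\Phi_\theta(\hat f)$ is convex, the inequality follows.

Now let $0\le\lambda<\limsup_{\theta\to0}\kappa(\Phi_\theta(f))$, and fix a convex combination $\sum\sigma_iy_i$ of charge states. Along a sequence $\theta\to0$ we have
$$\Delta\zeta\Big(\lambda\sum\sigma_iy_i\Big)\ge\lambda\sum\sigma_i\Delta\zeta(y_i).$$
Since $\Delta\zeta/\theta\to f$ pointwise, the same inequality holds for $f$. Thus $\lambda\le\kappa(f)$. ◀

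▶ **Example 9.** The profile $f(y)=\min(1,(1-y)^2/b^2)$ with $0<b<1$ is not concave. Here $\hat f(y)=\min(1,(1-y)/b)$, and comparing $f(y)$ with $\lambda\hat f(y/\lambda)$ gives $\kappa(f)=1-b/4$. If the rate starts to fall at a *soc* of $80\%$, a convex model therefore loses at most $5\%$ for any step length.

## 3 Compact Formulations for Convex Functions

In this section $F$ is a smooth convex function on $[0,1]$ with $F'(1)-F'(0)\le1$, and $T_s$ is its tangent at $s$. All constants in $O(\cdot)$ are absolute. For an interval $I=[a,b]$ put
$$w(I)=F'(b)-F'(a),\qquad H(I)=|I|\,w(I).$$
For $s\in I$ we have $0\le F-T_s\le H(I)$ on $I$. Moreover, if $2p$ non-overlapping intervals with $|I|\ge L$ and $w(I)\ge W$ lie between $s$ and $x$, then
$$F(x)-T_s(x)\ge p^2LW,\tag{2}$$
because $|F'-F'(s)|\ge pW$ on the $p$ intervals nearest to $x$.

For a non-empty polytope $D$, write $\operatorname{cone}D=\{(t,t\omega)\mid t\ge0,\ \omega\in D\}$ and call $t$ the *mass*. An affine function $\gamma$ extends linearly to the cone by $\gamma(t,t\omega)=t\gamma(\omega)$. Homogenization shows that passing to the cone raises the size by at most one. Consequently, the convex hull of polytopes of sizes $m_i$ has size at most $\sum(m_i+1)$, see [2].

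▶ **Definition 10.** Fix an integer $\rho$ and $\varepsilon>0$. A *dictionary* is a set of at most $\rho$ polytopes in $U=[0,1]^3$, each of size at most $\rho$. For $I=[a,b]$ let $X_I(\omega)=a+|I|\omega_1$. A member $D$ of the dictionary *encodes* $I$ if there is an affine function $Z_I$ on $U$ such that

1. $|Z_I-F\circ X_I|\le\rho H(I)$ on $U$,
2. $Z_I\ge F\circ X_I-\varepsilon$ on $D$,
3. every $x\in I$ equals $X_I(\omega)$ for some $\omega\in D$ with $Z_I(\omega)\le F(x)+\varepsilon$.

The next lemma stores the intervals in a table whose rows are inequalities and whose columns are variables. Sharing variables among well-separated arcs is an idea of Shitov [13], developed further in [7]. We let each table entry stand for a whole curved piece taken from the dictionary. This will save a logarithm, much as in Lupanov's circuit synthesis [10].

▶ **Lemma 11.** *Let $\rho$ exceed a suitable absolute constant and let $\varepsilon\ge\rho^{-100}$. Suppose that $[0,1]$ is divided into at most $\rho^{20}$ intervals, and that every subinterval of each of them is encoded by a member of one fixed dictionary. Then some polytope $E$ of size $O(\rho^{10})$ contains the graph of $F$ and satisfies $0\le x\le1$ and $z\ge F(x)-2\varepsilon$ for all $(x,z)\in E$.*

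**Proof.** Put $K=\rho^{10}$. Call an interval *flat* if $\rho H(I)\le\varepsilon$. Any other interval has $|I|,w(I)\in(\rho^{-101},1]$. Its *class* is the pair $(L,W)$ of integer powers of $\rho$ with $L\le|I|<\rho L$ and $W\le w(I)<\rho W$. There are $O(1)$ classes.

*Blocks.* Merge consecutive intervals into at most $K$ *blocks* of at most $K$ intervals each. Over a flat block, the region between the left tangent and the chord has constant size, contains the graph, and lies above $F-\varepsilon$. Number the other blocks of each class from left to right, and split them into three *families* by their number modulo $3$.

The region $z\ge F(x)-2\varepsilon$ is convex, so we may take a convex hull at the end. It thus suffices to find, for each family $\mathcal B$, a polytope of size $O(K)$ in this region that contains the graph over the blocks of $\mathcal B$.

Let $(L,W)$ be the class of $\mathcal B$ and put $\eta=LW$. Give each $B\in\mathcal B$ a *color* $c(B)$, namely its position in $\mathcal B$ modulo $\rho^2$. For $B=[a,b]$, let $\mathcal A_B$ consist of $T_a$, $T_b$ and the chord line of $B$. For $A\in\operatorname{conv}\mathcal A_B$, the function $F-A$ is $w(B)$-Lipschitz on $B$, and $|F-A|\le H(B)\le\rho^2\eta$ there. We also have $A\le T_a$ to the left of $B$ and $A\le T_b$ to the right of $B$. Hence (2) gives, on every other block $B'\in\mathcal B$,
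$$F-A\ge\eta,\qquad\text{and}\qquad F-A\ge\rho^4\eta\ \text{ if }c(B')=c(B).\tag{3}$$

Every tangent $T_x$ with $x\in B$ lies in $\operatorname{conv}\mathcal A_B$. Indeed, comparing values at $a$ and $b$ shows that the coefficients of $T_b$ and $T_a$ are
$$\frac{\int_a^x(u-a)F''(u)\,du}{\int_a^b(u-a)F''(u)\,du}\le\frac{w([a,x])}{w(B)},\qquad\frac{\int_x^b(b-u)F''(u)\,du}{\int_a^b(b-u)F''(u)\,du}\le\frac{w([x,b])}{w(B)}.$$
They are non-negative and sum to at most one.

*Groups.* Cut each $B\in\mathcal B$ into $\rho^4$ *sections* of equal length. Together with the given subdivision, this produces at most $2K$ *cells* in $B$, and
$$\sum_{I\text{ cell of }B}\rho H(I)\le\rho H(B)/\rho^4\le\eta/\rho.\tag{4}$$
Fix an encoding of each cell. Two cells of $B$ are of the same *kind* if they have the same section and the same encoding polytope, and if one of the following holds:

- both are flat;
- both have the same class, and their positions among the cells of $B$ of that class agree modulo $5\rho^2$.

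There are $O(\rho^7)$ kinds, hence at most $\rho^8$. Split each kind into as few *groups* of at most $\rho^2$ cells as possible. Then $B$ has $G_B\le3\rho^8$ groups. List the cells of group $g$ as $I(B,g,j)$ for $j=1,\dots,\rho^2$, with repetitions if necessary. Let $D(B,g)$ be their encoding polytope and $x_{Bg}$ a point of their section. For such a cell $I$ and $A\in\operatorname{conv}\mathcal A_B$, property 1 and (4) yield
$$|Z_I-A\circ X_I-(F-A)(x_{Bg})|\le\eta/\rho+\eta/\rho^2\le\eta/4\quad\text{on }U.\tag{5}$$

We claim that for each $s\in B$ and each group $g$ of $B$ there are a cell $I_g$ of the group and an affine function $\gamma_g$ such that
$$\begin{aligned}&Z_I-T_s\circ X_I\ge\gamma_g\ \text{ on }U\text{ for every cell }I\text{ of the group},\\&\gamma_g\ge-\varepsilon\ \text{ on }D(B,g),\qquad\gamma_g\ge-\varepsilon-\rho H(I_g)\ \text{ on }U.\end{aligned}\tag{6}$$
For a group of flat cells, take $\gamma_g=-\varepsilon$ and use property 1.

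Otherwise let $(L',W')$ be the class of the cells and $\eta'=L'W'$. Call a cell *near* if fewer than $2\rho^2$ cells of this class lie between it and $s$. Two distinct cells of the group have at least $5\rho^2-1$ cells of this class between them. All but at most one of these lie between $s$ and one of the two. So at most one cell of the group is near.

Let $I_g$ be the near cell, or any cell if none is near, and let $s'$ be its point closest to $s$. Put $\gamma_g=Z_{I_g}-T_{s'}\circ X_{I_g}$. The second line of (6) follows from properties 1 and 2. The first line holds for $I_g$ because $T_s\le T_{s'}$ on $I_g$. For any other cell $I$ of the group, (2) and property 1 give
$$Z_I-T_s\circ X_I\ge(\rho^4-\rho^3)\eta'\ge(\rho+1)\rho^2\eta'\ge\gamma_g.$$
This proves the claim.

*The formulation.* Let $g$ range over $1,\dots,3\rho^8$, $j$ over $1,\dots,\rho^2$, $c$ over the colors, and $D$ over the dictionary. Besides $(x,z)$ we use variables
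$$\beta_B\ge0,\qquad\alpha_{gc}\ge0,\qquad u_{gj}\in\operatorname{cone}U,\qquad v_{gD}\in\operatorname{cone}D,$$
and write $\mu_g=\sum_j\operatorname{mass}(u_{gj})$. They are linked by
$$\sum_B\beta_B=1,\qquad\sum_g\alpha_{gc}=\sum_{B:\,c(B)=c}\beta_B,\qquad\sum_c\alpha_{gc}=\mu_g,\tag{7}$$
$$\sum_ju_{gj}=\sum_Dv_{gD},\qquad\operatorname{mass}(v_{gD})\le\sum_{B:\,g\le G_B,\ D(B,g)=D}\beta_B.\tag{8}$$
For every $B\in\mathcal B$ and $A\in\mathcal A_B$ we impose
$$z-A(x)+\varepsilon\ge\frac\eta2(1-\beta_B)+\sum_{g\le G_B}\Big(R_g-(\mu_g-\alpha_{g,c(B)})\,(F-A)(x_{Bg})\Big),\tag{9}$$
where
$$R_g=\sum_j\big(Z_{I(B,g,j)}-A\circ X_{I(B,g,j)}\big)(u_{gj}).$$
Finally, we require that $z\le\max F$, that $x$ lies between the outermost endpoints of $\mathcal B$, and that $(x,z)$ lies on or above the chord line of each gap between consecutive blocks of $\mathcal B$. The total number of inequalities is $O(K)$.

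*The graph is feasible.* Let $x\in I(B',g,j)$ and $z=F(x)$, and take $\omega$ from property 3. Set $\beta_{B'}=\alpha_{g,c(B')}=1$ and $u_{gj}=v_{g,D(B',g)}=(1,\omega)$, and let all other auxiliary variables vanish. Only (9) needs checking.

For $B=B'$, it is property 3. For $B\ne B'$, (5) bounds its right side by $3\eta/4$ if the colors differ or $g>G_B$, and by $3\eta/4+\rho^2\eta$ otherwise. In both cases (3) proves the inequality.

*Feasible points lie above $F-2\varepsilon$.* If $x$ lies in a gap, the chord inequality gives $z\ge F(x)$. So let $x\in B$. Inequality (9) is affine in $A$, hence it also holds for $A=T_x$. Put $d_g=(F-T_x)(x_{Bg})$. By (5),
$$R_g\ge\mu_g(d_g-\eta/4).$$
By (8), the total mass of the $v_{gD}$ with $D\ne D(B,g)$ is at most $1-\beta_B$. So (6) with $s=x$ gives
$$R_g\ge\sum_D\gamma_g(v_{gD})\ge-\varepsilon\mu_g-\rho H(I_g)(1-\beta_B).$$
Write $\alpha=\alpha_{g,c(B)}\in[0,\mu_g]$ and average these two bounds with weights $1-\alpha/\mu_g$ and $\alpha/\mu_g$. We obtain
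$$R_g-(\mu_g-\alpha)d_g\ge-\frac\eta4(\mu_g-\alpha)-\varepsilon\mu_g-\rho H(I_g)(1-\beta_B),$$
which is trivially true if $\mu_g=0$.

By (7), $\sum_g\mu_g=1$ and $\sum_g(\mu_g-\alpha_{g,c(B)})\le1-\beta_B$. The cells $I_g$ are distinct, so (4) applies to their sum. Therefore
$$z-F(x)+\varepsilon\ge(1-\beta_B)\Big(\frac\eta2-\frac\eta4-\frac\eta\rho\Big)-\varepsilon\ge-\varepsilon.\qquad◀$$

To build a dictionary we use the entropy bound of Birman and Solomyak [4]: for each integer $k\ge2$ and $0<\delta<1$, the unit ball of the Sobolev space $W^{k,1}(0,1)$ can be covered by $\exp(C_k\delta^{-1/k})$ balls of radius $\delta$ in the maximum norm. For an interval $I$ define
$$V_k(I)=|I|^{k-1}\int_I|F^{(k)}|,$$
so that $V_2=H$.

▶ **Proposition 12.** *Let $k\in\{2,3\}$ and let $n$ be sufficiently large. Suppose that $[0,1]$ is divided into $O(n)$ intervals, each with $V_k(I)\le n^{-k}$ or $H(I)\le n^{-4}$. Then some polytope $E\subseteq[0,1]\times\mathbb R$ of size $O(\sqrt n)$ contains the graph of $F$ and lies above $F-O((n\log n)^{-k})$.*

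**Proof.** Choose $\rho=\Theta(n^{1/20})$ such that $\rho^{20}$ is at least $n$ and at least the number of intervals. Let $\mathcal S$ be the set of smooth functions $\psi$ on $[0,1]$ that are convex and satisfy
$$\psi(0)=\psi'(0)=0,\qquad0\le\psi^{(k-1)}\le1,\qquad\int_0^1|\psi^{(k)}|\le1.$$
These functions are $1$-Lipschitz and take values in $[0,1]$. By the entropy bound, $\mathcal S$ contains a $\delta$-net of at most $\rho$ functions for some $\delta=\Theta((\log\rho)^{-k})$. Interpolating them on $\lceil1/\delta\rceil$ equal segments gives a $2\delta$-net $\Psi$ of convex piecewise linear functions with values in $[0,1]$.

We represent the parabola by the folding construction of [3, 14]. Let $Q(t)$ be the minimum of $t-\sum_{i=1}^J4^{-i}s_i$ subject to $s_0=t$ and $0\le s_i\le\min(2s_{i-1},2-2s_{i-1})$. With $\pi(s)=s(1-s)$, these constraints imply $\pi(s_{i-1})\ge(s_i+\pi(s_i))/4$, with equality for the largest admissible $s_i$. Hence $t^2\le Q(t)\le t^2+4^{-J}$, and clearly $Q(t)\le t$. Choose $J=O(\log\rho)$ with $4^{-J}\le\rho^{-100}$. The polytopes
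$$D_\psi=\{\omega\in U\mid\omega_2\ge Q(\omega_1),\ \omega_3\ge\psi(\omega_1)\},\qquad\psi\in\Psi,$$
have size $O(\log^3\rho)$, so they form a dictionary.

Put $\varepsilon=3\delta n^{-k}$. For large $n$ we have $\varepsilon\ge n^{-4}$, $\rho^{-100}\le\delta n^{-k}$ and $1/(3\delta)\le\rho-1$. Let $I=[a,b]$ be a subinterval of one of the given intervals. If $H(I)\le\varepsilon$, then every $D_\psi$ encodes $I$ with $Z_I=T_a\circ X_I$.

Otherwise $r=V_k(I)\le n^{-k}$, since $H$ and $V_k$ are monotone under inclusion. Put $q=0$ if $k=2$, and $q=|I|^2\min_IF''/2$ if $k=3$. Then $0\le q\le H(I)\le1$, and
$$F(X_I(\omega))=T_a(X_I(\omega))+q\omega_1^2+r\psi_0(\omega_1)$$
for some $\psi_0\in\mathcal S$. Choose $\psi\in\Psi$ within $2\delta$ of $\psi_0$ and set $Z_I=T_a\circ X_I+q\omega_2+r\omega_3$. Properties 2 and 3 hold for $D_\psi$ because $2\delta r+4^{-J}q\le\varepsilon$. Property 1 holds because
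$$-H(I)\le Z_I-F\circ X_I\le q+r\le H(I)+\frac{\varepsilon}{3\delta}\le\rho H(I).$$
Lemma 11 now proves the assertion. ◀

## 4 Recharge Modeling with Few Inequalities

Every convex $F$ as in Section 3 meets the hypothesis of Proposition 12 with $k=2$. For concave profiles, the charge increment function meets it with $k=3$, whatever the size of the derivatives of $f$.

▶ **Lemma 13.** *Let $f$ be a concave polynomial profile and $\theta>0$. Then $F=-\Delta\zeta$ is smooth and convex with $F'(1)-F'(0)\le1$. For every $n\ge2$, the interval $[0,1]$ can be divided into $O(n)$ intervals, each with $V_3(I)\le n^{-3}$ or $H(I)\le n^{-4}$.*

**Proof.** The map $\Gamma(y)=y+\Delta\zeta(y)$ is the time-$\theta$ flow of a polynomial vector field, so it is smooth on $[0,1]$. Put $p=\Gamma'$ and $h=-f'$. The function $h$ is non-negative and non-decreasing. Differentiating $\int_y^{\Gamma(y)}du/f(u)=\theta$ for $y<1$ gives, as in [8],
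$$p=\frac{f\circ\Gamma}{f}\in(0,1],\qquad F'=1-p,\qquad F''=\frac{(h\circ\Gamma)\,p}{f}-\frac{h\,p}{f}\ge0.\tag{10}$$
This proves the first assertion and shows that $p$ is non-increasing.

Let $M=\lceil4\log_2n\rceil$. The points with $1-y\le2^{-M}$ or $p(y)\le2^{-M}$ form a final interval on which $H\le2^{-M}\le n^{-4}$. Divide the rest into intervals $J$, at most one for each pair $0\le i,j<M$, on which
$$2^{-i-1}\le1-y\le2^{-i},\qquad2^{-j-1}\le p\le2^{-j}.$$
By concavity and $f(1)=0$, the ratio $f(y)/(1-y)$ is non-decreasing and at least $h(y)$. So $f$ varies by a factor of at most two on $J$, and (10) gives
$$\int_J\frac{(h\circ\Gamma)\,p}{f}\le w(J)+2^{-j}\int_J\frac{dy}{1-y}\le2^{1-j}.\tag{11}$$

Let $b$ be the right end of $J$. Cut $J$ at the points $b_l=b-2^{-l}|J|$ for $l=1,\dots,M$, and let $b_0$ be its left end. The last piece has $H\le n^{-4}$. For $J_l=[b_{l-1},b_l]$, put
$$\Lambda=h(\Gamma(b_l))\cdot\max_Jp\cdot\max_J(1/f).$$
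The integrand in (11) is at least $\Lambda/4$ on $[b_l,b]$, an interval of the same length as $J_l$. Hence $\Lambda|J_l|\le2^{3-j}$.

Each of the two terms of $F''$ in (10) is a product of three non-negative monotone functions, and the product of their maxima on $J_l$ is at most $\Lambda$. Each term therefore has total variation at most $3\Lambda$ on $J_l$, so
$$V_3(J_l)\le6\Lambda|J_l|^2\le24\cdot2^{-i-j-l}.$$
Put $\nu=\lceil3n\,2^{-(i+j+l)/3}\rceil$. Cut $J_l$ into at most $2\nu$ pieces, each carrying at most a $1/\nu$ share of its length and of $\int_{J_l}|F'''|$. Each piece has $V_3\le\nu^{-3}V_3(J_l)\le n^{-3}$. Summing over $i,j,l$ gives $O(n+M^3)=O(n)$ intervals. ◀

▶ **Theorem 14.** *There are absolute constants $C$ and $m_0$ such that the following holds for all $m\ge m_0$, with $N=m^2\log m$.*

*(i) For every profile $f$ and every $\theta>0$,*
$$\Big(1-\frac C{N^2}\Big)\kappa(f)\le\Big(1-\frac C{N^2}\Big)\kappa(\Phi)\le\lambda_m(\Phi)\le\kappa(\Phi).$$

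*(ii) If $f$ is concave and $\vartheta=\theta f(0)\le1$, then*
$$1-\lambda_m(\Phi)\le\frac{C}{N^2(1+\vartheta N)}.$$

**Proof.** Take $n=\Theta(m^2)$ small enough that the formulations below, which have size $O(\sqrt n)$, have size at most $m$. Then $n\log n=\Theta(N)$. We use that the Bernstein polynomials of a continuous function converge to it uniformly and preserve its end values, monotonicity, convexity and Lipschitz constant.

(i) Only the middle inequality remains to be shown. Rescale $\varphi$ so that $\Delta\zeta(0)=1$, which changes neither $\kappa$ nor $\lambda_m$. Then $S=\operatorname{conv}\Phi$ is down-closed, lies in the unit square, and contains both unit vectors. Its gauge $\|v\|_S=\min\{t\ge0\mid v\in tS\}$ is monotone and sublinear on the quadrant. Hence $F_0(x)=\|(x,1-x)\|_S$ is convex, $1$-Lipschitz and at least $1/2$ on $[0,1]$.

Let $2F$ be a Bernstein polynomial within $n^{-4}$ of $F_0$. Divide $[0,1]$ into at most $2n$ intervals with $|I|\le1/n$ and $w(I)\le1/n$, and apply Proposition 12 with $k=2$. After doubling and shifting the $z$-coordinate, we obtain a polytope $E$ and a number $e=O(N^{-2})$ with two properties: $z\ge F_0(x)$ on $E$, and every $x\in[0,1]$ has a point $(x,z)\in E$ with $z\le F_0(x)+e$. The set
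$$P=\{t(x,1-x)\mid t\ge0,\ (x,z)\in E,\ tz\le1\}$$
is a linear image of $\operatorname{cone}E$ cut by one inequality, and $P\subseteq S$. If $t(x,1-x)\in S$, then $tF_0(x)\le1$ and $t\le2$, so $t(F_0(x)+e)\le1+2e$. Thus $S\subseteq(1+2e)P$, and
$$\frac{\kappa(\Phi)}{1+2e}\,\Phi\subseteq\kappa(\Phi)P\subseteq\Phi.$$

(ii) We may assume that $f$ is a polynomial. Indeed, a Bernstein polynomial $\tilde f$ of $f$ is a concave profile with $\tilde f\le f$ and $\tilde f(0)=f(0)$. If $f-\tilde f\le(1-\lambda)f(0)$, then
$$\tilde f(\lambda y)\ge\lambda\tilde f(y)+(1-\lambda)f(0)\ge\lambda f(y).$$
Lemma 7 gives $\lambda\Phi_\theta(f)\subseteq\Phi_\theta(\tilde f)\subseteq\Phi_\theta(f)$, and $\lambda$ can be taken arbitrarily close to one.

By Lemma 13 and Proposition 12 with $k=3$, some polytope $E$ contains the graph of $-\Delta\zeta$ and lies above $-\Delta\zeta-e$, where $e=O(N^{-3})$. The set
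$$P=\{(y,\varphi)\mid0\le\varphi\le-z-e\text{ for some }(y,z)\in E\}$$
lies in $\Phi$ and contains every point with $0\le\varphi\le\Delta\zeta(y)-e$. If $\lambda=1-e/\Delta\zeta(0)$ is non-negative, concavity gives $\Delta\zeta(\lambda y)\ge\lambda\Delta\zeta(y)+e$, so $\lambda\Phi\subseteq P$. Hence the loss is at most $e/\Delta\zeta(0)$ in any case.

Since $f(y)\ge f(0)(1-y)$, we have $\Delta\zeta(0)\ge1-\exp(-\vartheta)\ge\vartheta/2$. The loss is therefore $O(1/(\vartheta N^3))$. It is also $O(1/N^2)$ by (i), and the smaller of the two bounds proves the claim. ◀

For the matching lower bound we count formulations, following [6]. The normalization by John's ellipsoid is the approach of [1].

▶ **Lemma 15.** *For $m\ge2$ and $0<\delta\le1/2$, the non-empty sets of size at most $m$ in $[0,1]^2$ fall into $(m/\delta)^{O(m^2)}$ classes such that any two sets of a class have Hausdorff distance at most $\delta$ in the maximum norm.*

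**Proof.** Such a set is a polygon. In a polyhedron projecting onto it, choose a preimage of each vertex and add an upper bound on the sum of all slacks that these preimages satisfy. After factoring out the lineality space, we obtain a polytope $Y$ of dimension $k\le m$ with at most $m+1$ facets and the same image.

By John's theorem, we may choose coordinates such that $Y$ contains the unit ball and lies in the concentric ball of radius $m$. Write $Y=\{u\mid Au\le\mathbf 1\}$ with $m+1$ rows, and write the projection as $u\mapsto Bu+b$. All rows of $A$ and $B$ have norm at most one, and $b\in[0,1]^2$. Classify the sets by $k$ and by these $O(m^2)$ entries, rounded to a grid of width $\delta'=\delta/(3m^3)$.

Let $(A',B',b')$ belong to the same class and let $u\in Y$. Then $u'=u/(1+m^2\delta')$ satisfies $A'u'\le\mathbf 1$, and
$$\|Bu+b-B'u'-b'\|_\infty\le(m^3+m^2+1)\delta'\le\delta.\qquad◀$$

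▶ **Theorem 16.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $m$ and every $0<\theta\le1$, there is a concave profile $f$ that equals $1$ on $[0,1/2]$, is smooth with $|f''|\le9$ on $[1/2,1]$, and satisfies*
$$1-\lambda_m(\Phi_\theta(f))\ge\frac{c}{N^2(1+\theta N)},\qquad N=m^2\log m.$$

**Proof.** Let $f_0=1$ on $[0,1/2]$ and $f_0(y)=4y(1-y)$ on $[1/2,1]$. Its charging time $\tau_0(y)=\int_0^ydu/f_0(u)$ satisfies $\tau_0(0.9)=\frac12+\frac14\ln9>1$. Fix a smooth function $\chi$, supported in $[0,1]$, with $\chi'\ge0$ on $[0,1/2]$ and $\chi'\ge1$ on $[1/4,1/2]$. For an integer $n$, put $\ell=1/(20n)$ and $y_i=0.9+i\ell$. For $\sigma\in\{0,1\}^n$ define
$$\tau_\sigma(y)=\tau_0(y)+c_0\ell^3\sum_{i=0}^{n-1}\sigma_i\,\chi\Big(\frac{y-y_i}{\ell}\Big),\qquad f_\sigma=1/\tau_\sigma'.$$
The perturbation is supported in $[0.9,0.95]$, and its first three derivatives are $O(c_0)$. For a small absolute constant $0<c_0\le1$, we therefore have $-9\le f_\sigma''\le-7$ on $[1/2,1]$. So $f_\sigma$ is a concave profile of the required form, and $1/6\le f_\sigma\le1$ on $[0,0.95]$. Write $\Phi^\sigma=\Phi_\theta(f_\sigma)$ and
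$$d=\frac{c_0}{6}\,\ell^2\min(1,\ell/\theta).$$

We first show that these domains are well separated. Let $i$ be the first index at which $\sigma$ and $\sigma'$ differ, say $\sigma_i=0$ and $\sigma_i'=1$. Put $z=y_i+\ell/2$. Since $\tau_\sigma(z)>1$, there is $y\ge0$ with $\tau_\sigma(z)-\tau_\sigma(y)=\theta$. The increment $\varphi=z-y$ is at least $\theta/6$, and $(y,\varphi)\in\Phi^\sigma$. On $[0,z]$, the two charging times differ only by the $i$-th bump. Hence
$$\tau_{\sigma'}(z)-\tau_{\sigma'}(y)\ge\theta+c_0\ell^3\min(\varphi/\ell,1/4)\ge\theta(1+d).$$
Put $\lambda=1-d/30$. For $u\le0.95$, concavity gives
$$\frac{f_{\sigma'}(\lambda u)}{f_{\sigma'}(u)}\le\frac{1-\lambda u}{1-u}\le1+\frac{2d}3.$$
Consequently,
$$\int_{\lambda y}^{\lambda z}\frac{du}{f_{\sigma'}(u)}\ge\frac{\lambda\theta(1+d)}{1+2d/3}>\theta,\qquad\text{so}\qquad(1-d/30)\,\Phi^\sigma\not\subseteq\Phi^{\sigma'}.\tag{12}$$

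Suppose that every $\Phi^\sigma$ has loss less than $d/60$. Choose sets $P^\sigma$ of size at most $m$ with $(1-d/60)\Phi^\sigma\subseteq P^\sigma\subseteq\Phi^\sigma$, and divide the $\varphi$-coordinate by $\theta$. The domains then lie in the unit square and contain $(1,0)$ and $(0,1/2)$, hence also $(1/3,1/3)$.

Put $\delta=d/180$. If $P^\sigma$ and $P^{\sigma'}$ had Hausdorff distance at most $\delta$, then convexity and down-closedness would give $P^\sigma\subseteq(1+3\delta)\Phi^{\sigma'}$. This would imply $(1-d/60)^2\Phi^\sigma\subseteq\Phi^{\sigma'}$, contrary to (12). So the $2^n$ sets $P^\sigma$ lie in distinct classes of Lemma 15. As $\delta=\Omega(n^{-3})$, we obtain
$$n=O(m^2\log(mn)).$$
This fails for $n=\lceil C_1N\rceil$ if $C_1$ is a large absolute constant. For that $n$, some $\Phi^\sigma$ has loss at least $d/60=\Omega(N^{-2}(1+\theta N)^{-1})$. ◀

The profile in Theorem 16 depends on $m$ and $\theta$, so the theorem is a worst-case statement. Solving the two bounds for $m$ gives the following.

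▶ **Corollary 17.** *Let $0<\vartheta\le1$ and let $\varepsilon>0$ be sufficiently small. The least size that guarantees loss at most $\varepsilon$ for all concave profiles with $\theta f(0)=\vartheta$ is*
$$\Theta\left(\frac{\min\{\varepsilon^{-1/4},\ (\vartheta\varepsilon)^{-1/6}\}}{\sqrt{\log(1/\varepsilon)}}\right).$$

For comparison, if $\theta$ is fixed and $\Delta\zeta''<0$ on some interval, a description in the variables $(y,\varphi)$ alone needs $\Omega(\varepsilon^{-1/2})$ inequalities. Our formulations have large constants, and we make no claim that they outperform splines at the accuracies used in current scheduling practice.

The sixth order has its source in (10). The curvature of $\Delta\zeta$ involves only the first derivative of $f$, and for a concave profile this derivative is monotone. Concavity of the profile thus makes the domain convex and also gives its boundary one more degree of smoothness than a general convex set has.
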